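\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\col}{col}

\title{Subpolynomially Many Dropout Runs Identify Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Dropout Graph Neural Network (DropGNN) evaluates a GNN several times, with random nodes deleted each time. Papp, Martinkus, Faber and Wattenhofer proved that with port numbers, $O(\gamma\log\gamma)$ runs separate all $d$-hop neighborhoods of size $\gamma$. We strengthen this theorem in two ways. In the same model, we show that $\Theta(d\log\gamma)$ runs are necessary and sufficient to identify the neighborhood. Our main result then dispenses with port numbers: a three-layer DropGNN with a virtual node and a graph-level readout identifies every $n$-node graph with high probability from $2^{O(\sqrt{\log n})}=n^{o(1)}$ runs. We make no assumption on the degrees, the symmetries or the similarity of neighborhoods in the graph. The third layer is essential, as two layers require $\widetilde\Omega(\sqrt n)$ runs.
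\end{abstract}

\section{Introduction}

Graph Neural Networks (GNNs) are a standard tool for learning on molecules, physical systems and social networks. Their nodes are anonymous, however, and so message passing cannot even tell two triangles from a hexagon.

DropGNNs, introduced by Papp et al.\ \cite{drop}, address this by repetition. The same GNN is run $r$ times, every node is deleted with probability $p$ in each run, and each node finally merges its $r$ embeddings. The running time grows by a factor of $r$, so the central question is how much expressiveness a given number of runs can buy.

The answer in \cite{drop} rests on seeing every single-node dropout in a neighborhood of size $\gamma$, which takes $\Theta(\gamma\log\gamma)$ runs. If the edges also carry port numbers, these runs determine the neighborhood \cite[Theorems 1 and 4]{drop}. Without ports, dropouts of one or two nodes do not determine it \cite[Theorem 3]{drop}.

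In this paper, we show that far fewer runs are enough. We delete many nodes in every run, so that we only ever see a vanishing fraction of the dropout combinations. The graph is then recovered by comparing what happens to different nodes in the same run.

\subparagraph*{Our contributions.} We first settle the number of runs with port numbers: it is $\Theta(d\log\gamma)$, an exponential improvement for a constant number of layers $d$. We then prove our main theorem, which says that $2^{O(\sqrt{\log n})}$ runs of a three-layer DropGNN identify every graph on $n$ nodes without any ports. This theorem uses a graph-level readout and a virtual node, and we describe three settings where the virtual node is not needed. Finally, we show that two layers need polynomially many runs, and that no depth allows fewer than $\Omega(\log n)$.

\section{Related Work}

Message passing GNNs are bounded by the Weisfeiler-Leman (WL) test, and injective layers attain this bound \cite{gin,morris}. Port numbers \cite{ports} and random node features \cite{sato,abboud} both go beyond it. Random features give universality because $O(\log n)$ random bits serve as an identifier that a node can send to its neighbors. This argument is not available for DropGNNs. Here a node has a single random bit per run, and the runs do not interact until message passing is over.

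The work closest to ours is \cite{drop}. Cotta et al.\ \cite{cotta} study a deterministic version of node deletion. Papp and Wattenhofer \cite{compare} show that for every fixed $k$, deleting or marking up to $k$ nodes fails on some pair of neighborhoods. Recently, Nerem et al.\ \cite{nerem} proved that with a constant number of uniformly random node colors, some pairs of $n$-node graphs require $\exp(\Omega(n))$ trials. In their model each trial is pooled over the nodes before the trials are compared. A DropGNN pools in the opposite order, so their bound does not apply to it. We are not aware of an earlier sublinear bound on the number of runs that covers all graphs.

Our problem also resembles learning a graph from additive queries \cite{grebinski}, since the degrees in a run are linear measurements of the adjacency matrix. These carry only $O(n\log n)$ bits per run, so degrees alone require $\Omega(n/\log n)$ runs. To do better, we need WL colors to be almost unique. Such uniqueness is known for random graphs \cite{bes} and has been studied for randomly perturbed graphs \cite{smoothed}, where the edges supply the randomness. Distinct degrees in induced subgraphs of a fixed graph are studied in \cite{narayanan,jenssen}.

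We borrow several standard ideas. The upper bound with ports combines the reconstruction procedure of \cite{drop} with the random designs of group testing \cite{du}. Accepting a short hypothesis that fits the data is Occam's razor \cite{occam}. We bound the bias of polynomials by Weyl differencing, as in \cite{birch,bns}, together with Odlyzko's bound for random vectors in a subspace \cite{odlyzko}. We also pass to a subset of maximum weighted density, in the way that expanders are extracted from graphs \cite{komlos}.

\section{DropGNN}

\subsection{About the model}

Graphs are simple and undirected. We describe a run by a vector $\xi\in\{0,1\}^V$ of independent bits, where $\xi_v=0$ (with probability $p$) means that $v$ is dropped. The GNN operates on the subgraph $G[\xi]$ induced by the survivors. We write $\col_i(v)$ for the WL color of a survivor $v$ in $G[\xi]$ after $i$ rounds. Thus $\col_1(v)$ is its degree, and $\col_{i+1}(v)$ consists of $\col_i(v)$ and the multiset of the colors $\col_i$ of its surviving neighbors. We omit input features, since discrete features can simply be carried along.

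As in \cite{drop}, we study expressiveness, so our upper bounds use injective layers. These can be realized with \texttt{sum} aggregation \cite{gin}. Our lower bounds hold for arbitrary layers.

The \emph{$d$-hop neighborhood} of $u$ is the rooted graph formed by the nodes within distance $d$ of $u$ and the edges with an endpoint within distance $d-1$. With \emph{port numbers}, every node numbers its incident edges, and the numbering is the same in all runs. A \emph{virtual node} is an extra node with a feature of its own that is adjacent to all other nodes. It is dropped with probability $p$ like any other node.

\subsection{Run aggregation}

After run aggregation, a node holds the multiset of its embeddings from the runs that it survived. It does not know which embedding came from which run. A graph-level readout then returns the multiset of these multisets.

A DropGNN \emph{identifies} a class of inputs with probability $1-\varepsilon$ if there is one fixed function of its output that, for each input in the class, equals the isomorphism type of the input with probability at least $1-\varepsilon$. In particular, any two non-isomorphic inputs then get different outputs with probability at least $1-2\varepsilon$.

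\subsection{Motivational examples}

If all survivors of a run had different colors $\col_2$, then the third layer would reveal every edge between them. The following examples show what else we have to use.

\subparagraph*{Example 1.} In a disjoint union of cliques, the survivors of one clique always share their color. On the other hand, two nodes of a clique have the same row in the adjacency matrix, apart from their own two columns. This is a short statement, and we can check it by comparing their degrees over a few runs.

\subparagraph*{Example 2.} Let the nodes be the cells $(i,j)$ of a square board, adjacent when they share a coordinate. Any two rows $a_{ij}$ of the adjacency matrix differ in $\Theta(\sqrt n)$ places. Yet $a_{ij}-a_{i'j}-a_{ij'}+a_{i'j'}$ vanishes outside the four cells involved. This relation can again be checked from degrees.

\medskip
We will show that there is a general dichotomy. For any two nodes, either the difference of their rows can be learned through such relations, or their colors $\col_2$ almost never agree.

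\section{Theoretical analysis}

\subsection{Required number of runs with port numbers}

We begin in the model of \cite[Theorem 4]{drop}: there are $d$ layers and port numbers, and the output is the aggregated embedding of $u$ alone.

\begin{theorem}\label{th:ports}
Consider the $d$-hop neighborhoods with at most $\gamma$ nodes besides $u$, with arbitrary port numbers.
\begin{itemize}
\item With $p=\frac1{2d+1}$ and $r\ge e(2d+1)\ln\frac{2(\gamma+1)^3}{\varepsilon}$, a DropGNN identifies them with probability $1-\varepsilon$.
\item If $d\ge2$ and $\gamma\ge 2d$, then for every $p$, identifying them with probability $\frac23$ requires $r\ge\frac d{20}\ln\frac\gamma{60}$.
\end{itemize}
\end{theorem}

To see that two walks end in different nodes, we only need a run where one endpoint is dropped and the rest of the two walks survives. It does not matter what happens elsewhere, so one run serves many pairs of walks at once. The proof is in Appendix \ref{app:ports}.

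\subsection{Expressive power without port numbers}

Without ports, a node cannot follow a walk from one run to the next. Our main theorem shows that a subpolynomial number of runs is still sufficient.

\begin{theorem}\label{th:main}
For every sufficiently large $n$, there are $p=2^{-\Theta(\sqrt{\log n})}$ and $r=2^{O(\sqrt{\log n})}$ such that a three-layer DropGNN with a virtual node and a graph-level readout identifies all graphs on $n$ nodes with probability $1-n^{-1/3}$.
\end{theorem}

The proof has three parts. First, we use degrees to learn linear relations between the rows of the adjacency matrix, modulo a prime $q$. Each relation shortens the description of further relations, and we continue until no short one is left. Second, we consider two nodes $w,w'$ whose difference of rows is still unknown. If they have the same color, then all power sums of the degrees of their neighbors agree. The absence of short relations implies that $k$ of these power sums agree with probability only about $q^{-k}$, provided that $q\ge4^k$. Making this probability polynomially small gives $k=\Theta(\sqrt{\log n})$. Third, every node counts its neighbors in each color class. As we know the differences of rows within a class, these counts give the individual edges. Appendix \ref{app:main} contains the first and third parts, and Appendix \ref{app:collision} contains the second.

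The virtual node has only one task. It tells every survivor how many nodes survived, and this number serves as a name for the run. Other ways of naming the runs work equally well.

\begin{theorem}\label{th:variants}
With the same $p$, $r$ and success probability, no virtual node is needed to identify the following graphs on $n$ nodes.
\begin{itemize}
\item[(a)] All graphs, with three layers, if run aggregation is replaced by concatenation.
\item[(b)] All connected graphs, with $2n$ layers, if a node is dropped by setting its otherwise nonzero input feature to zero.
\item[(c)] All graphs for which $G[\xi]$ is connected with probability at least $1-n^{-1/2}$, with $2n$ layers and no change to the model.
\end{itemize}
\end{theorem}

Setting (b) is how dropouts are implemented in the experiments of \cite{drop}.

\subsection{Limits of few runs}

\begin{theorem}\label{th:lower}
Suppose that a DropGNN without ports identifies all graphs on $n$ nodes with probability $\frac23$. It may use any $p$, a virtual node and concatenation of runs. Then $r=\Omega(\log n)$. If it has at most two layers, then $r=\Omega(\sqrt n/\log^{3/2}n)$.
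\end{theorem}

Hence three is the smallest depth at which $n^{o(1)}$ runs suffice. We prove this in Appendix \ref{app:lower}.

\section{Conclusion}

DropGNNs do not have to observe every single-node dropout. With ports, $\Theta(d\log\gamma)$ runs identify a neighborhood, and without ports, $n^{o(1)}$ runs identify a graph with a virtual node.

Theorem \ref{th:main} is an asymptotic statement about expressiveness. Its constants are large, its decoding function is not efficient, and we do not claim that training finds this function. We leave open whether polylogarithmically many runs suffice without ports, and whether (c) of Theorem \ref{th:variants} extends to all connected graphs.

\appendix

\section{Required number of runs with port numbers}\label{app:ports}

\subsection{Proof of the upper bound in Theorem \ref{th:ports}}

A walk from $u$ is specified by its sequence of outgoing ports. We say that it survives a run if all its nodes do. With injective layers, the embedding of $u$ in a run determines the port sequences of all surviving walks of length at most $d$.

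Fix the breadth-first search tree from $u$ that scans ports in increasing order, and let $P_v$ be the tree path from $u$ to $v$. This tree does not depend on the dropouts. For every $v$ at distance less than $d$ from $u$, we require the following.
\begin{enumerate}
\item For every neighbor $y$ of $v$, both $P_v$ and $y$ survive in some run.
\item For all nodes $w,y$ of the neighborhood with $y\notin P_v\cup P_w$, there is a run where $P_v$ and $P_w$ survive and $y$ is dropped.
\end{enumerate}
There are at most $2(\gamma+1)^3$ requirements. Each asks for at most $2d$ nodes to survive, so a run meets it with probability at least $p(1-p)^{2d}\ge\frac1{e(2d+1)}$. By the choice of $r$, all of them are met with probability at least $1-\varepsilon$.

We can then replay the search from the output. When we process $v$, the first requirement shows us all its ports. Let $Q$ be $P_v$ extended by the next port, and let $y$ be the unknown endpoint of $Q$. Call an already discovered node $w$ \emph{matching} if $Q$ survives in every run where $P_v$ and $P_w$ survive. This condition does not depend on the order of the runs. By the second requirement, it holds exactly when $y\in P_v\cup P_w$.

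If no node is matching, then $y$ is new. If $u$ is matching, then $y$ lies on the shortest path $P_v$, so it is the parent of $v$. Otherwise the matching nodes are $y$ and its discovered descendants, and $y$ is the one closest to $u$. We thus recover every edge of the neighborhood. \qed

\subsection{Proof of the lower bound in Theorem \ref{th:ports}}

Let $m=\lfloor(\gamma-d+2)/3\rfloor\ge\gamma/6$. Take a path on $d-1$ nodes from $u$ to a node $h$, with $h=u$ if $d=2$. For $i=1,\dots,m$, add nodes $a_i,a_i'$ that form a triangle with $h$. Given a permutation $\pi$, add nodes $b_i$ adjacent to $a_i$ and $a'_{\pi(i)}$. The ports of the path are fixed, and the other nodes number their ports by the type of the neighbor ($h$, $a$, $a'$ or $b$). The nodes at distance at least $d-1$ from $u$ induce one component for each cycle of $\pi$. Hence swapping two values of $\pi$ always changes the isomorphism type.

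Call a run \emph{open} if the path survives. In other runs, the embedding of $u$ does not depend on $\pi$. In open runs, a node $b_i$ affects $u$ only through its messages in the first round. So if $b_i$ and $b_j$ survive the same open runs, then swapping $\pi(i)$ and $\pi(j)$ does not change the output.

Suppose that $r<\frac d{20}\ln\frac\gamma{60}$, and let $r'$ be the number of open runs. We have $\E[pr']=rp(1-p)^{d-1}\le r/d$, so $pr'\le10r/d$ with probability at least $\frac9{10}$. Condition on such a set of open runs. Each $b_i$ independently follows a fixed most likely survival pattern on these runs with probability
\[ \max(p,1-p)^{r'}\ge e^{-2pr'}\ge 60/\gamma . \]
The number of such nodes is binomial with mean $\mu\ge10$. By Chebyshev's inequality, it is below $2$ with probability at most $\mu/(\mu-1)^2\le\frac{10}{81}$. Thus a pair $i,j$ as above exists with probability at least $\frac34$.

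Now choose $\pi$ uniformly at random. For fixed dropouts with such a pair, the swap matches up the permutations so that the output is wrong for at least one in each couple. The average success probability is at most $\frac14+\frac34\cdot\frac12<\frac23$. \qed

\section{Reconstruction without port numbers}\label{app:main}

Let $k=\lceil\sqrt{2\log_2n}\,\rceil$, let $q$ be a prime with $4^k\le q\le2\cdot4^k$, and set
\[ t=q^3,\qquad L=q^{23},\qquad p=q^{-7},\qquad r=2q^{31}. \]
Then $q^{-k}\le n^{-4}$ and $q=n^{o(1)}$, and $q$ grows faster than every power of $\log n$. All estimates below are for sufficiently large $n$.

Linear algebra is over $\F=\F_q$. Let $A$ be the adjacency matrix of $G$, with columns $a_v$, and let $\one_v$ be the unit vector of $v$. For $Y\subseteq V$ we regard $\F^Y$ as a subspace of $\F^V$. We write $\wt_Y(b)$ for the number of nonzero entries of $b$ in $Y$. A vector is \emph{short} if its support has at most $t$ elements. Note that a survivor $v$ has degree $(A\xi)_v$ modulo $q$.

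We first assume that the nodes and the runs have names.

\begin{lemma}\label{lem:table}
Let $V=\{1,\dots,n\}$ and $r/2\le r_0\le r$. Suppose we are given, for each of $r_0$ independent runs, the vector $\xi$ and the color $\col_3(v)$ of each survivor $v$. There is a procedure, symmetric in the runs, that for every graph on $V$ returns $A$ with probability at least $1-1/n$.
\end{lemma}

\subsection{Testing claims}

A \emph{claim} is a pair $c,b\in\F^V$ with $|\supp c|\le2t^2$. It is \emph{true} if $Ac$ and $b$ agree outside $\supp c$. In a run where all of $\supp c$ survives, the degrees of these nodes give us the value
\[ \langle c,A\xi\rangle-\langle b,\xi\rangle=\langle Ac-b,\xi\rangle . \]
We \emph{accept} the claim if this value is the same in all such runs.

\begin{lemma}\label{lem:test}
A true claim is always accepted. A fixed false claim is accepted with probability at most $q\exp(-q^{24}/2)$.
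\end{lemma}

\begin{proof}
For a true claim, the value only depends on the entries of $\xi$ in $\supp c$, which are all $1$. For a false claim, pick $y\notin\supp c$ with $(Ac-b)_y\ne0$, and fix $\alpha\in\F$. The support of $c$ survives with probability at least $1-2t^2p\ge\frac12$. Given all entries of $\xi$ except $\xi_y$, at most one choice of $\xi_y$ gives the value $\alpha$. So each run shows a value other than $\alpha$ with probability at least $p/2$. A union bound over $\alpha$ gives $q(1-p/2)^{r_0}\le q\exp(-q^{24}/2)$.
\end{proof}

\subsection{Learning relations between rows}

Given a subspace $\K\subseteq\F^V$, call $Y\subseteq V$ \emph{free} if $\F^Y\cap\K=\{0\}$. Call a pair of distinct nodes $w,w'$ \emph{simple} if every free subset of $\supp(a_w-a_{w'})$ has at most $L$ elements.

\begin{lemma}\label{lem:learn}
There is a deterministic algorithm that asks whether at most $(nq)^{2L}$ claims are true and, given correct answers, finds a decomposition $\F^V=\K\oplus\F^R$ with $R\subseteq V$ such that
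\begin{equation}\label{eq:closed}
\wt_R(Ac)>L\qquad\text{for every short }c\notin\K .
\end{equation}
For every simple pair $w,w'$, it also finds the entries of $a_w-a_{w'}$ outside $\{w,w'\}$.
\end{lemma}

\begin{proof}
The algorithm keeps a list of linearly independent short vectors $c^1,c^2,\dots$, initially empty, and knows each $Ac^i$ outside $\supp c^i$. Their span is $\K$, and $R$ is the lexicographically first set with $\F^V=\K\oplus\F^R$.

\subparagraph*{A subroutine.} Given a short $c$, we compute at most $q^t$ linear functionals on $\K$, one of which is $\kappa\mapsto\langle\kappa,Ac\rangle$. We call them the \emph{candidates} for $c$.

Let $J=\supp c$. Choose at most $t$ listed vectors, called pivots, whose restrictions to $J$ form a basis of the restriction of $\K$ to $J$. From every other $c^i$, subtract a combination of pivots to get a vector $\tilde c^{\,i}$ that vanishes on $J$. Let $T$ be the union of the supports of $c^i$ and the pivots, so $|T|\le2t^2$. We know $A\tilde c^{\,i}$ outside $T$. By trying all values on $T$, we find a true claim $(\tilde c^{\,i},b)$. Since $J$ is disjoint from $\supp\tilde c^{\,i}$ and $A$ is symmetric,
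\[ \langle\tilde c^{\,i},Ac\rangle=\langle A\tilde c^{\,i},c\rangle=\langle b,c\rangle . \]
The vectors $\tilde c^{\,i}$ and the pivots form a basis of $\K$. It remains to list all possible values on the pivots. The subroutine asks at most $nq^{2t^2}$ questions.

\subparagraph*{Growing the list.} We go through all short $c\notin\K$, all candidates $\varphi$ for $c$, and all $\beta\in\F^R$ with at most $L$ nonzero entries. There is a unique $b$ that agrees with $\beta$ on $R$ and satisfies $\langle\kappa,b\rangle=\varphi(\kappa)$ on $\K$. We ask about the claim $(c,b)$. At the first true claim, we append $c$ to the list and start again. This happens at most $n$ times.

If a short $c\notin\K$ has $\wt_R(Ac)\le L$, then $b=Ac$ is among the vectors tried. So \eqref{eq:closed} holds once no true claim is found. From now on, $\K$ and $R$ are fixed.

\subparagraph*{Simple pairs.} For each pair $w,w'$, let $c=\one_w-\one_{w'}$. We go through all candidates $\varphi$ for $c$, all free sets $Y$ with $|Y|\le L$, and all $\beta\in\F^Y$. Extend $\varphi$ to $\K\oplus\F^Y$ by $\varphi(\one_y)=\beta_y$. Set $b_v=\varphi(\one_v)$ if $\one_v\in\K\oplus\F^Y$, and $b_v=0$ otherwise. We ask about $(c,b)$, and any true claim gives the required entries.

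Suppose that the pair is simple. Take the correct $\varphi$, a maximal free subset $Y$ of $\supp(Ac)$, and $\beta=(Ac)|_Y$. Then $b_v=(Ac)_v$ whenever $\one_v\in\K\oplus\F^Y$. By maximality this covers all of $\supp(Ac)$, so $b=Ac$ and a true claim is found.

\subparagraph*{Number of questions.} There are at most $(nq)^t$ short vectors, and we pass through them at most $n+2$ times. Each time, a vector costs at most $nq^{2t^2}+q^t(nq+1)^L$ questions. The total is below $(nq)^{2L}$.
\end{proof}

With correct answers, $\K$, $R$ and the sequence of questions depend only on $G$, and not on the runs. In what follows, free sets and simple pairs always refer to this $\K$. The next lemma is the heart of the proof, and we prove it in Appendix \ref{app:collision}.

\begin{lemma}\label{lem:collision}
If the pair $w,w'$ is not simple, then the probability that both survive a run with $\col_2(w)=\col_2(w')$ is at most $3n^{-4}$.
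\end{lemma}

\subsection{Proof of Lemma \ref{lem:table}}

We execute the algorithm of Lemma \ref{lem:learn}, and answer its questions with our test. Consider the following events.
\begin{enumerate}
\item The test is correct on every question that the algorithm asks under correct answers. These questions are fixed in advance, so by Lemma \ref{lem:test} this fails with probability at most $(nq)^{2L}q\exp(-q^{24}/2)\le\exp(-q^{24}/4)$.
\item In every run, any two survivors with the same color $\col_2$ form a simple pair. By Lemma \ref{lem:collision}, this fails with probability at most $3rn^{-2}$.
\item Any two nodes survive together in some run. This fails with probability at most $n^2(2p)^{r_0}$.
\end{enumerate}
All three hold with probability at least $1-1/n$. In this case, take $v\ne w$ and any run where both survive. Let $C$ be the set of survivors other than $v$ that have the color $\col_2(w)$. The color $\col_3(v)$ gives the integer $\sum_{y\in C}A_{vy}$. For each $y\in C\setminus\{w\}$, the pair $y,w$ is simple and does not contain $v$. So we know $A_{vy}-A_{vw}$ modulo $q$, and hence as an element of $\{-1,0,1\}$. Over the rationals, we now compute
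\[ A_{vw}=\frac1{|C|}\Big(\sum_{y\in C}A_{vy}-\sum_{y\in C}(A_{vy}-A_{vw})\Big). \]
To keep the procedure symmetric, we do this for all such runs and give up if they disagree. \qed

\subsection{Proof of Theorem \ref{th:main}}

A node sees whether the virtual node is present, and we discard the embeddings from runs where it is not. We also discard the output of the virtual node itself. By a Chernoff bound, at least $r/2$ runs remain with probability $1-e^{-\Omega(r)}$. This selection is independent of the dropouts in $G$.

In a remaining run, the embedding of a survivor $v$ determines $\col_3(v)$ in $G[\xi]$, since messages of the virtual node can be recognized and ignored. It also determines the degree of the virtual node, which is the number $|\xi|$ of survivors in $G$. This number is binomial, and takes any given value with probability $O((np)^{-1/2})$. Hence the values $|\xi|$ of all runs are distinct, except with probability $O(r^2(np)^{-1/2})=n^{-1/2+o(1)}$.

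The readout gives one multiset of embeddings for each of the $n$ nodes. Order these multisets uniformly at random. This amounts to naming the nodes by a uniformly random bijection that is independent of the runs. If the values $|\xi|$ are distinct, then grouping the embeddings by this value produces the input of Lemma \ref{lem:table}. A run without survivors would be invisible, but such a run occurs with probability at most $rp^n$. So we obtain a graph isomorphic to $G$, except with probability $n^{-1/2+o(1)}$.

To get a fixed function of the output, return the isomorphism type obtained for the largest number of the $n!$ orderings. This can only be wrong if at least half of the orderings fail. By Markov's inequality, the error probability at most doubles, and so it stays below $n^{-1/3}$. \qed

\subsection{Proof of Theorem \ref{th:variants}}

In case (a), the embeddings are already grouped by run, and the rest of the previous proof applies. In the other cases, it suffices to find a label that all survivors of a run can compute, and that takes any given value with probability $O((np)^{-1/2})$.

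We use a standard fact about coverings \cite{angluin}. Let $H,H'$ be connected graphs with node features and at most $n$ nodes each, and suppose that some color occurs in both after $2n$ rounds. At this point the coloring of their disjoint union is stable, so every node of color $\alpha$ has the same number $m_{\alpha\beta}$ of neighbors of color $\beta$. By connectivity, the same colors occur in $H$ and $H'$. The class sizes satisfy $n_\alpha m_{\alpha\beta}=n_\beta m_{\beta\alpha}$ in each graph, so those of $H$ are proportional to those of $H'$. Moreover, a positive eigenvector of $(m_{\alpha\beta})$ lifts to both graphs, so they have the same spectral radius.

In case (b), the GNN runs on the connected graph $G$ with $\xi$ as a feature. By the fact above, the final color of any node determines the fraction of survivors, and hence $|\xi|$. It also determines $\xi_v$ and, for a survivor, $\col_3(v)$ in $G[\xi]$.

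In case (c), the graphs $G[\xi]$ of all runs are connected, except with probability $rn^{-1/2}=n^{-1/2+o(1)}$. As the label we use the spectral radius of $G[\xi]$. A proper subgraph of a connected graph has a strictly smaller spectral radius. Hence the connected survivor sets with a given label form an antichain $\mathcal A$. The LYM inequality $\sum_{S\in\mathcal A}\binom n{|S|}^{-1}\le1$ bounds their total probability by $\max_j\Pr(|\xi|=j)=O((np)^{-1/2})$. \qed

\section{Collisions of colors}\label{app:collision}

We now prove Lemma \ref{lem:collision}. Let $x=a_w-a_{w'}$ and $D=\supp x$. Define the polynomials
\[ F_j(\xi)=\sum_{y\in V}x_y\,\xi_y\,(A\xi)_y^{\,j}\qquad(j=2,\dots,k+1) \]
over $\F$. If $w$ and $w'$ survive with the same color $\col_2$, then their surviving neighbors have the same multiset of degrees, so every $F_j$ vanishes. We first bound the probability of this for fair coins.

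\begin{lemma}\label{lem:moments}
Let $Y,W\subseteq V$ be disjoint sets such that
\begin{itemize}
\item[(i)] $x$ is constant and nonzero on $Y$,
\item[(ii)] $\wt_W(Ac)\ge q^9$ for every short nonzero $c\in\F^Y$,
\item[(iii)] $|Y|\ge3t^2(|W\cap D|+1)$.
\end{itemize}
Let $\xi$ be uniformly random on $Y\cup W$ and fixed elsewhere. Then $\Pr(F_2=\dots=F_{k+1}=0)\le2n^{-4}$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:moments}}

Products of vectors are taken entrywise. Let $\chi(\alpha)=\exp(2\pi\mathrm i\alpha/q)$. For a fair bit $\zeta$ and $\alpha\in\F\setminus\{0\}$, we have
\begin{equation}\label{eq:cos}
|\E\chi(\alpha\zeta)|\le\cos(\pi/q)\le e^{-1/q^2}.
\end{equation}
For $S\subseteq Y$, let $U(S)\subseteq\F^S$ be the span of the restrictions $a_z|_S$ with $z\in W\cap D$. Let $\rho(S)=\dim U(S)$ and $\delta=1/\ln n$.

\subparagraph*{Step 1: dense sets of rows.} By (iii), we can split $Y$ into $t$ groups of size at least $3t(|W\cap D|+1)$. In each group, choose a nonempty subset $S$ that maximizes
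\[ \frac{|S|}{(\rho(S)+1)^{1+\delta}} . \]
We call these $t$ disjoint sets the \emph{cores}. For a whole group the ratio is at least $3t/n^\delta=3t/e\ge t$, so every core has at least $t$ nodes.

Fix a core $S$, and write $U=U(S)$ and $\rho=\rho(S)$. Call $h\in\F^S$ \emph{balanced} if it takes no value on more than half of $S$. We claim that
\begin{equation}\label{eq:expand}
\dim(U+hU)-\rho\ \ge\ \frac{\delta\rho}{3q}-1\qquad\text{for every balanced }h.
\end{equation}
Let $S_\alpha$ range over the nonempty level sets of $h$, and let $f_\alpha=|S_\alpha|/|S|\le\frac12$. The choice of $S$ gives
\[ \rho(S_\alpha)+1\ge(\rho+1)f_\alpha^{1/(1+\delta)}\ge(\rho+1)f_\alpha\,2^{\delta/(1+\delta)}\ge(\rho+1)f_\alpha(1+\delta/3). \]
Summing over the at most $q$ level sets, we get $\sum_\alpha\rho(S_\alpha)\ge\rho+\delta\rho/3-q$.

On the other hand, write $U+hU=U\oplus M$. By induction, $h^iU\subseteq U+M+hM+\dots+h^{i-1}M$. The indicator vector of $S_\alpha$ is a polynomial in $h$ of degree less than $q$. Therefore
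\[ \bigoplus_\alpha U(S_\alpha)\subseteq U+M+hM+\dots+h^{q-2}M , \]
and $\sum_\alpha\rho(S_\alpha)\le\rho+q\dim M$. The two bounds together give \eqref{eq:expand}.

\subparagraph*{Step 2: blocks of columns.} There is a partition of $W$ into $Z_1,\dots,Z_{k+1}$ such that
\begin{itemize}
\item[(a)] $\wt_{Z_i}(Ac)\ge q^6$ for every $i$ and every short nonzero $c\in\F^Y$;
\item[(b)] for every core $S$ with $\rho(S)>t/4$, the vectors $a_z|_S$ with $z\in Z_1\cap D$ span a subspace of codimension at most $\delta\rho(S)/(12q)$ in $U(S)$.
\end{itemize}
To see this, place each node of $W$ independently, choosing each of $Z_2,\dots,Z_{k+1}$ with probability $q^{-2}$, and $Z_1$ otherwise. By (ii), each weight in (a) has mean at least $q^7$. By a Chernoff bound, (a) fails with probability at most $(k+1)(nq)^te^{-q^7/8}=o(1)$. For (b), fix $\rho(S)$ columns from $W\cap D$ that give a basis of $U(S)$. The number of them outside $Z_1$ has mean $k\rho(S)/q^2$, which is less than a sixth of $\delta\rho(S)/(12q)$. A Chernoff bound shows that (b) fails with probability at most $t\,2^{-\delta t/(48q)}=o(1)$. We fix a partition with both properties.

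Let $\eta_1,\dots,\eta_{k+1}$ be independent, where $\eta_i\in\F^{Z_i}$ is the difference of two independent uniform vectors in $\{0,1\}^{Z_i}$. For a short nonzero $c\in\F^Y$, property (a) and \eqref{eq:cos} give
\[ |\E\chi(\langle c,A\eta_i\rangle)|=|\E\chi(\langle Ac,\eta_i\rangle)|\le e^{-q^4}\le q^{-t}. \]
By Fourier inversion, $A\eta_i$ takes prescribed values on any $s\le t$ nodes of $Y$ with probability at most $2q^{-s}$, which is twice the probability for a uniform vector. A product of between $1$ and $k+1$ independent uniform elements of $\F$ takes any given value with probability at most $(k+1)/q$. Hence for every nonempty $I\subseteq\{1,\dots,k+1\}$ and $s\le t$,
\begin{equation}\label{eq:product}
\Pr\Big(\prod_{i\in I}A\eta_i\text{ has prescribed values on $s$ given nodes of }Y\Big)\le2^{k+1}\Big(\frac{k+1}q\Big)^s\le q^{1-s/2}.
\end{equation}

\subparagraph*{Step 3: products leave the column space.} We show that for every core $S$ and $2\le j\le k+1$,
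\begin{equation}\label{eq:escape}
\Pr\Big(\Big(\prod_{i=1}^jA\eta_i\Big)\Big|_S\in U(S)\Big)\le2e^{-2q}.
\end{equation}

Suppose first that $\rho(S)\le t/4$. Then $U(S)$ has at most $q^{t/4}$ elements. We apply \eqref{eq:product} to each of them on $t$ nodes of $S$, and get the bound $q^{t/4}q^{1-t/2}\le e^{-2q}$.

Now suppose that $\rho=\rho(S)>t/4$, and let $h=(\prod_{i=2}^jA\eta_i)|_S$. If $h$ is not balanced, then it is constant on a uniformly random $q$-element subset of $S$ with probability at least $4^{-q}$, because $|S|\ge4q$. By \eqref{eq:product}, $h$ is constant on a fixed $q$-element subset with probability at most $q^{2-q/2}$. So $h$ is balanced except with probability $4^qq^{2-q/2}\le e^{-2q}$.

Condition on $\eta_2,\dots,\eta_j$ such that $h$ is balanced. Consider the linear map from $\F^{Z_1}$ to $\F^S/U(S)$ that sends $\eta_1$ to the class of $h\,(A\eta_1)|_S$. By \eqref{eq:expand} and (b), its rank is at least
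\[ \frac{\delta\rho}{3q}-1-\frac{\delta\rho}{12q}\ \ge\ \frac{q^2}{16\ln n}-1\ \ge\ 3q . \]
Choose $3q$ coordinates of $\eta_1$ whose unit vectors have independent images, and fix the other coordinates. At most one assignment to the chosen coordinates is mapped to zero, and each coordinate takes any given value with probability at most $\frac12$. So $\eta_1$ lies in the kernel with probability at most $2^{-3q}\le e^{-2q}$. This proves \eqref{eq:escape}.

\subparagraph*{Step 4: differencing.} By the orthogonality of characters,
\begin{equation}\label{eq:fourier}
\Pr(F_2=\dots=F_{k+1}=0)\le q^{-k}+\max_{\theta\ne0}|\E\chi(P_\theta)|,\qquad\text{where }P_\theta=\sum_{i=2}^{k+1}\theta_iF_i .
\end{equation}
Fix $\theta\ne0$, and let $j$ be the largest index with $\theta_j\ne0$. Then $P_\theta$ has degree at most $j+1$, and its part of degree $j+1$ is $\theta_jF_j$. We condition on all variables outside $Y\cup Z_1\cup\dots\cup Z_j$; the bound below holds for each such conditioning.

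Applying the Cauchy--Schwarz inequality once for each of $Z_1,\dots,Z_j$ gives
\[ |\E\chi(P_\theta)|^{2^j}\le\E\,\chi\Big(\sum_{\omega\in\{0,1\}^j}(-1)^{|\omega|}P_\theta\big(\xi_Y,\xi_{Z_1}^{\omega_1},\dots,\xi_{Z_j}^{\omega_j}\big)\Big), \]
where $\xi^0_{Z_i},\xi^1_{Z_i}$ are independent uniform copies. Put $\eta_i=\xi^0_{Z_i}-\xi^1_{Z_i}$. A monomial cancels in the alternating sum unless it contains a variable from each of $Z_1,\dots,Z_j$. If it also contains a variable from $Y$, then it has the form $\xi_y\xi_{z_1}\cdots\xi_{z_j}$ with $y\in Y$ and $z_i\in Z_i$. Its coefficient in $P_\theta$ is
\[ \theta_j\,j!\,\Big(x_y\prod_{i=1}^jA_{yz_i}+\sum_{i=1}^jx_{z_i}A_{z_iy}\prod_{l\ne i}A_{z_iz_l}\Big), \]
where $l$ ranges over $\{1,\dots,j\}\setminus\{i\}$. So the alternating sum equals $\theta_j\,j!\,\langle g,\xi_Y\rangle$ plus terms that do not involve $\xi_Y$, where $g\in\F^Y$ is given by
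\[ g_y=x_y\prod_{i=1}^j(A\eta_i)_y+\sum_{i=1}^j\sum_{z\in Z_i}A_{yz}\cdot x_z\,\eta_i(z)\prod_{l\ne i}(A\eta_l)_z . \]
Since $x_z=0$ outside $D$, the double sum is a linear combination of the columns $a_z$ with $z\in W\cap D$. So if $g$ vanishes on a core $S$, then by (i) the event in \eqref{eq:escape} occurs. Hence, except with probability $2te^{-2q}\le e^{-q}$, the vector $g$ has a nonzero entry in each of the $t$ cores.

As $j<q$, we have $\theta_j\,j!\ne0$. If $g$ has at least $t$ nonzero entries, then by \eqref{eq:cos} the average over $\xi_Y$ has absolute value at most $e^{-t/q^2}=e^{-q}$. Thus $|\E\chi(P_\theta)|^{2^j}\le2e^{-q}$. Since $j\le k+1$ and $q\ge4^k$,
\[ |\E\chi(P_\theta)|\le2\exp(-q/2^{k+1})\le2\exp(-2^{k-1})\le n^{-4}. \]
With \eqref{eq:fourier} and $q^{-k}\le n^{-4}$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:collision}}

Let $m$ be the largest size of a free subset of $D$. As the pair is not simple, $m>L=q^{23}$. The set $R\cap D$ is free, so $|R\cap D|\le m$. Since $x$ takes only the values $\pm1$ on $D$, there is a free set $Y^*\subseteq D$ of size at least $m/2$ on which $x$ is constant. A nonzero $c\in\F^{Y^*}$ does not lie in $\K$, so if it is short, then \eqref{eq:closed} gives $\wt_R(Ac)>q^{23}$.

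We generate a run in two stages. First, every node becomes \emph{active} independently with probability $2p=2q^{-7}$. Then each active node survives with probability $\frac12$, and all other nodes survive. For the analysis, we also \emph{select} each active node independently with probability $q^{-7}$ in the first stage. Let $W$ be the set of selected nodes in $R$, and let $Y$ be the set of active nodes in $Y^*$ that are not selected. These sets are disjoint and satisfy (i). Chernoff bounds give the following.
\begin{itemize}
\item For each short nonzero $c\in\F^{Y^*}$, the mean of $\wt_W(Ac)$ is at least $2q^9$. So (ii) holds except with probability $(nq)^te^{-q^9/4}$.
\item The mean of $|Y|$ is at least $mq^{-7}(1-q^{-7})$, and the mean of $|W\cap D|$ is at most $2mq^{-14}$. So except with probability $e^{-\Omega(q^9)}$, we have $|Y|\ge mq^{-7}/2$ and $|W\cap D|+1\le4mq^{-14}$. Then $3t^2(|W\cap D|+1)\le12mq^{-8}\le|Y|$, which is (iii).
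\end{itemize}
The first stage thus fails with probability less than $n^{-4}$. If it succeeds, we condition on the entries of $\xi$ outside $Y\cup W$ and apply Lemma \ref{lem:moments}. In total, all $F_j$ vanish with probability at most $3n^{-4}$. \qed

\section{Lower bounds without port numbers}\label{app:lower}

We prove the two statements of Theorem \ref{th:lower}. In both cases we choose a random input graph and bound the average success probability.

\subparagraph*{Any number of layers.} We use the familiar pair of two triangles and a hexagon, which is also the building block of the lower bound in \cite{nerem}. Form $m=\lfloor n/6\rfloor$ blocks, each consisting of three pairs of nodes, and leave the remaining nodes isolated. Each block is independently wired as two triangles or as a hexagon, with probability $\frac12$ each. In both wirings, every node has exactly one neighbor in each of the other two pairs of its block.

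Call a block \emph{symmetric} if in every run, each of its pairs survives entirely or is dropped entirely. This has probability at least $2^{-3r}$, independently for each block. By induction over the layers, the two nodes of a pair in a symmetric block have the same embedding, and rewiring the block changes no embedding in the graph. However, rewiring changes the isomorphism type.

If $2^{3r}\le m/2$, then a symmetric block exists with probability at least $1-e^{-2}$. In that case the output is right for at most half of the wirings. The success probability is then at most $\frac12+\frac12e^{-2}<\frac23$. Hence $r>\frac13\log_2(m/2)$.

\subparagraph*{Two layers.} We may assume that $r\le n$. Fix the dropouts, and let $G$ be uniform among all graphs on $V$. By Hoeffding's inequality, with probability at least $1-2rn^{-3}$, every survivor of every run has a degree within $\sqrt{2n\ln n}$ of $(|\xi|-1)/2$ in $G[\xi]$. This leaves at most $3\sqrt{n\ln n}$ possible degrees per run.

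The embeddings after two layers, including that of a virtual node, are determined by how many neighbors of each degree each survivor has. On the event above, there are at most $n^{3rn\sqrt{n\ln n}}$ possibilities for these numbers. Each possibility leads to one answer, which is right for at most $n!$ graphs. The success probability is therefore at most
\[ 2n^{-2}+n!\cdot n^{3rn\sqrt{n\ln n}}\cdot2^{-\binom n2}. \]
This can only reach $\frac23$ if $r=\Omega(\sqrt n/\log^{3/2}n)$. \qed

\end{document}
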